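# Global extremum seeking and optimal dither signals via needle variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extremum seeking system $\dot x=F(x)u_1+u_2$, whose only state is the decision variable $x\in\mathbb R^n$, and determine how complicated its dither signal has to be in order to minimize a non-convex function globally. Over a long period, two needle-shaped inputs no longer produce a gradient step. They test whether a line meets a sublevel set of $F$ and, if so, move the state to that set. From this we construct open-loop dithers with $\mathcal O(\varepsilon^{-n})$ switchings that, with high probability, find an $\varepsilon$-global minimizer of any Lipschitz function on a bounded search region. The optimal value need not be known. We prove that this number of switchings is optimal up to a constant factor. For objectives with Lipschitz gradient the optimal order is $\varepsilon^{-(n+1)/2}$. We also give a deterministic version that tolerates measurement noise.

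## 1 Introduction

Extremum seeking steers a system to the minimizer of an objective function that can be measured but is otherwise unknown. In the basic loop, the measurement is multiplied by one dither signal, a second one is added, and the sum is integrated. For fast or small dithers, schemes of this kind approximate a gradient flow ([3], [4]) and are therefore local methods. The dither is the only design freedom, and some standard shapes are compared in [5]. Michalowsky and Ebenbauer [1] used needle-shaped dithers to show that, for a finite period, the scalar system follows a weighted average of the gradient. They named the multidimensional case and the design of optimal dithers as open directions. Wildhagen et al. [2] extended the formula and observed that the averaging can remove local minima.

Existing guarantees of global convergence for this loop require the averaging to be benign. The condition in [6] holds for polynomials of degree four and can fail for degree six. The objective in [7] is a bounded perturbation of a quasi-convex function, and [8] assumes that a smoothed gradient flow is globally stable. More general objectives have been treated by storing past measurements ([9], [10]), by running several copies of the plant [11], and asymptotically by annealing-type stochastic approximation [12]. To our knowledge, the complexity of global minimization by the basic loop has not been determined, even up to a polynomial.

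In the present paper we determine it, measured by the number of switchings of the dither. Our contributions are as follows. First, we show that two needles applied over a long period act as a conditional jump into a sublevel set. Secondly, we combine such jumps into explicit dithers that minimize globally in any dimension, whatever the number and depth of the local minima. Thirdly, we prove a matching lower bound. It shows that the basic loop needs a factor of order $1/\varepsilon$ more switchings than a controller with memory, so it is not a bound on the available information. A version of it applies to all integrable dithers, including sinusoids. For the scalar system with bounded, sampled dithers we also obtain the optimal time, which is $\varepsilon^{-2}$ up to logarithms.

The construction uses the input shape of [1] outside the range in which the variational equation describes it. The lower bound uses two classical devices: hiding a small well in a flat function [13], and averaging over problem instances [14]. The new step is to estimate how much volume one piece of the dither can contract when the height of the flat part is unknown.

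Section 2 collects exact estimates for needle variations. Section 3 treats two needles, many needles and optimality, in this order. Section 4 works out the quadratic case, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for the closed ball, $e_1,\dots,e_n$ for the standard basis and $\mathbb P$ for probability. The letter $C$ and the symbols $\mathcal O$ and $\Theta$ refer to constants that depend only on the dimension $n$ and on the exponent $\beta$ in Assumption A3 below. A *piece* of a piecewise constant signal is an interval on which it is constant.

### 2.2 Needle variations over a long period

Consider the scalar system
$$\dot r(t)=\sigma(t)\,g\big(r(t)\big)+w(t),\qquad r(0)=r_0,\quad t\in[0,\tau],\tag{1}$$
where $g$ is globally Lipschitz and $\tau\ge 2s$. The input $\sigma$ equals $1$ during the first $s$ time units, $-1$ during the last $s$, and $0$ in between. The perturbation $w\ge0$ is bounded and measurable, with $\int_0^\tau w\,dt\le\eta$. We call (1) a *sweep* and write $P(r_0)=r(\tau)$.

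Let $\varphi_t$ be the flow of $g$. It preserves the sign of $g$ and never crosses a zero. For $w=0$ the solution $\bar r$ follows this flow for time $s$ and then retraces its path. By the comparison principle, $P$ is increasing, $r(t)\ge\bar r(t)$, and in particular $P(r_0)\ge r_0$. For the same reason, a solution that has reached a zero of $g$ never falls below it.

If $g$ does not vanish along the solution, we can divide (1) by $g$ and integrate. Since $\sigma$ has zero mean,
$$\int_{r_0}^{P(r_0)}\frac{dr}{g(r)}=\int_0^\tau\frac{w(t)}{g(r(t))}\,dt.\tag{2}$$
This is an exact counterpart of the first-order formulas in [1], whose state-transition matrix is $\Phi(t,t_0)=g(\bar r(t))/g(\bar r(t_0))$. It gives bounds that do not deteriorate as $s$ grows.

**Lemma 1.** Let $a\in\mathbb R$ and $\delta>0$.

(i) If $\delta\le g\le1$ on $[a,\infty)$, then $P(r_0)\le\max\{r_0,a\}+\eta/\delta$.

(ii) If $g=\sup g$ on $[a,\infty)$, then $P(r_0)\le\max\{r_0,a\}+\eta$.

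(iii) Suppose that $r_0<a$, that $g\ge\delta$ on $[r_0,a]$, and that $g$ has a zero in $[a,r_0+D]$. If $w\ge\nu$ and $\nu s^2\ge D^2/\delta$, then $P(r_0)\ge a$.

*Proof.* In (i) and (ii) we may assume $r_0\ge a$, because $P$ is increasing.

(i) Here $r(t)\ge\bar r(t)\ge r_0$. The left side of (2) is at least $P(r_0)-r_0$, and the right side is at most $\eta/\delta$.

(ii) Let $\bar g=\sup g$. If $\bar g\ge0$, then again $r(t)\ge r_0$, so $g=\bar g$ along the solution and $P(r_0)=r_0+\int w\,dt$. If $\bar g<0$, then $|g|\ge|\bar g|$ everywhere, with equality on $[r_0,P(r_0)]$. Hence (2) gives $(P(r_0)-r_0)/|\bar g|\le\eta/|\bar g|$.

(iii) Let $z>a$ be the first zero of $g$ to the right of $r_0$. If the solution reaches $z$, we are done. Otherwise $r_0\le r(t)<z$ throughout, so $g(r(t))>0$ and $\int_0^s g(r(t))\,dt\le r(s)-r_0\le D$. By the Cauchy–Schwarz inequality,
$$\int_0^\tau\frac{w\,dt}{g(r(t))}\ge\frac{\nu s^2}{D}\ge\frac D\delta\ge\int_{r_0}^a\frac{dr}{g(r)}.$$
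Now (2) gives $P(r_0)\ge a$. ∎

## 3 Main results

We consider
$$\dot x(t)=F\big(x(t)\big)u_1(t)+u_2(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{3}$$
with a dither $u=(u_1,u_2):[0,T]\to\mathbb R^n\times\mathbb R^n$. The classical filter-free scheme $\dot{\hat x}=-F(\hat x+a(t))M(t)$ has this form, with $x=\hat x+a$, $u_1=-M$ and $u_2=\dot a$.

Let $R\ge1$ and $\beta\in[1,2]$. We impose the following assumptions.

- **A1** The function $F:\mathbb R^n\to[0,1]$ is Lipschitz with constant $1$.
- **A2** Outside the cube $x_0+(-R,R)^n$ we have $F=\sup F$.
- **A3** With $F^*=\min F$, some minimizer $x^*$ satisfies $F(x)\le F^*+|x-x^*|^\beta$ for all $x$.

The constants in A1 are a normalization. Assumption A2 fixes the search region, since it says that every sublevel set other than $\mathbb R^n$ lies in the cube. It holds for large $R$ if a radially unbounded objective is read by a saturating sensor. Some restriction on growth is needed, as (3) has finite escape times already for quadratic $F$, see [1]. For $\beta=1$, A3 follows from A1. For $\beta=2$ it holds whenever $\nabla F$ is Lipschitz with constant $2$.

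For an accuracy $\varepsilon\in(0,\frac12]$ we put
$$X_\varepsilon=\{x:F(x)\le F^*+\varepsilon\},\qquad \rho=\varepsilon^{1/\beta},\qquad N_\varepsilon=\frac1\varepsilon\Big(\frac R\rho\Big)^{n-1}.\tag{4}$$
The dither may be random and may depend on $n,R,\beta,\varepsilon$ and the admissible failure probability. It may not depend on $F$ or $x_0$. We will show that $N_\varepsilon$ is the optimal order of the number of its pieces.

### 3.1 Dither signals composed of two needles

Let $e$ be a unit vector, $\ell\ge0$ a *level*, $\eta\in(0,1)$ and $s>1$. A *line test* consists of the three pieces
$$(u_1,u_2)=\begin{cases}(e,\,-\ell e)&\text{for time } s,\\ (0,\,\eta e)&\text{for time } 1,\\ (-e,\,\ell e)&\text{for time } s,\end{cases}\tag{5}$$
followed by the same three pieces with $-e$ in place of $e$. It has zero mean and contains two needles of opposite sign. Only the area $\eta$ of a needle matters.

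If the test starts at $y$, the state remains on the line $y+\mathbb Re$. Put $f(r)=F(y+re)$ and $g=f-\ell$. The first half of the test is a sweep with
$$P(r_0)=\varphi_{-s}\big(\varphi_s(r_0)+\eta\big).$$
The second half is a sweep in the mirrored coordinate $-r$.

**Theorem 1.** Suppose that A1 holds and that $f$ is constant on $(-\infty,-D]$ and on $[D,\infty)$, where $D\ge1$. Let $\mu=\min f$, and let $y^+$ be the state after the line test.

(a) If $\ell\le\mu-\sqrt\eta$, then $|y^+-y|\le\sqrt\eta$.

(b) We have $F(y^+)\le\ell+\eta$ for all $\ell\ge\mu$ outside a set of measure at most
$$\xi=4\sqrt\eta+\frac{2D}{s-1}\log\frac D{\eta^2}.\tag{6}$$

*Proof.* By Lemma 1(i), in case (a) each sweep moves the state by at most $\sqrt\eta$, and the two moves have opposite directions. This proves (a).

For (b), call a sweep *caught* if $g\le0$ somewhere on the interval crossed during its needle. For the first sweep this interval is $[\varphi_s(0),\varphi_s(0)+\eta]$. We claim that a caught sweep ends with a point of $\{g\le0\}$ at distance at most $\eta$ behind the state.

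If the needle ends in $\{g\le0\}$, the state stays in this set during the backward flow. Otherwise the needle interval contains a zero of $g$. The backward flow then moves towards this zero and cannot pass it. This proves the claim.

Consequently, if the first sweep is caught, the second starts with a point of $\{g\le0\}$ at most $\eta$ ahead. It either starts in this invariant set or approaches a zero that is at most $\eta$ away, so it is caught as well. If the second sweep is caught, then $F(y^+)\le\ell+\eta$ by the claim and A1. It therefore suffices to show that one of the two sweeps is caught.

For $\ell\ge f(0)$ the first sweep is caught, so let $\mu\le\ell<f(0)$. Put $\kappa=\eta^2/D$, and let $M(r)$ be the minimum of $f$ between $0$ and $r$. Define
$$\theta(\ell)=\int_{[-D,D]\cap\{f>\ell+\kappa\}}\frac{dr}{f(r)-\ell}.$$
By Fubini's theorem, $\int_0^1\theta(\ell)\,d\ell\le2D\log(1/\kappa)$. We exclude three sets of levels:

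1. those with $\theta(\ell)>s-1$;
2. those in $[M(j\eta)-\kappa,M(j\eta))$ for some integer $j$ with $|j\eta|\le D$;
3. those in $(M(D)-\sqrt\eta,M(D))$.

Their measures are at most $2D\log(1/\kappa)/(s-1)$, $3\eta$ and $\sqrt\eta$. The sum is at most $\xi$. Let $\ell$ be any remaining level.

Suppose first that $M(D)\le\ell$. Let $z\in(0,D]$ be the first positive zero of $g$, and choose $j$ with $j\eta<z\le(j+1)\eta$. Then $M(j\eta)>\ell$, and hence $g>\kappa$ on $[0,j\eta]$. The flow from $0$ reaches $j\eta$ in time at most $\theta(\ell)\le s-1$ and remains in $[j\eta,z)$ afterwards. Thus the first sweep is caught.

Suppose now that $M(D)>\ell$. Then $g\ge\sqrt\eta$ on $[0,\infty)$, and by Lemma 1(i) the first sweep ends in $[0,\sqrt\eta]$. The second sweep is back at $0$ after at most one time unit. Since $\mu\le\ell$, there is a zero of $g$ in $[-D,0)$. The mirror image of the previous argument shows that the second sweep is caught. ∎

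**Remark 1.** For fixed $s$ and $\eta\to0$, the displacement is of order $\eta$ and is given by the first-order analysis of [1]. In Theorem 1 it can be of order $D$. The needle pushes the state across an equilibrium that attracts during the forward motion, and this blocks the way back. Local minima with values well above $\ell$ only change the travel time.

### 3.2 Dither signals composed of many needles

Let $m=\lceil6n/\varepsilon\rceil$, $\delta=1/m$ and $D=3R$. Let $G$ be an equidistant grid in $[-3R,3R]$, including the end points, with spacing at most $(\varepsilon/2)^{1/\beta}/\sqrt n$ and $\mathcal O(R/\rho)$ points. Define the sets of offsets
$$\mathcal B_i=\{0\}^i\times G^{n-i},\qquad i=1,\dots,n.$$
The dither consists of *phases* $i=1,\dots,n$. Each phase consists of *rounds* $k=m-1,m-2,\dots,0$. In round $k$ of phase $i$ we do the following for every $b\in\mathcal B_i$:

1. Shift the state by $b$, using one piece with $u_1=0$ and duration $\lceil|b|\rceil$.
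2. Apply a line test with direction $e_i$ and a level drawn uniformly from $[k\delta,(k+1)\delta]$.
3. Shift the state by $-b$.

All levels are independent and can be drawn in advance. The number of tests is $S=m\sum_i\#\mathcal B_i=\mathcal O(N_\varepsilon)$. For a failure probability $p\in(0,\frac12)$ we choose
$$\sqrt\eta=\frac{p\delta}{30S},\qquad s=1+\Big\lceil\frac{12SD}{p}\log\frac D{\eta^2}\Big\rceil.\tag{7}$$

**Theorem 2.** This dither has zero mean, satisfies $|u_1|,|u_2|\le1$, and has at most $8S=\mathcal O(N_\varepsilon)$ pieces. Its duration is $T=\mathcal O\big(p^{-1}RN_\varepsilon^2\log(RN_\varepsilon/p)\big)$. For all $F$ and $x_0$ satisfying A1–A3,
$$\mathbb P\big(F(x(T))\le F^*+\varepsilon\big)\ge1-p.$$

*Proof.* The statements about the dither follow from its definition. We may assume that $F$ is not constant, so $x^*$ lies in the cube of A2.

The shifts cancel, so the net effect of phase $i$ is to change the coordinate $x_i$. By A2 and Lemma 1(ii), a sweep increases the distance from $x_i$ to $[x_{0,i}-R,x_{0,i}+R]$ by at most $\eta$. Since $2S\eta\le1$, we have
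$$|x_i-x_{0,i}|\le2R\tag{8}$$
at the beginning and end of every sweep of phase $i$. Hence Theorem 1 applies to every test with $D=3R$.

Let $x^{(i)}$ be the state after phase $i$, with $x^{(0)}=x_0$, and condition on everything before phase $i$. The tests of this phase take place on the fixed lines $x^{(i-1)}+b+\mathbb Re_i$, $b\in\mathcal B_i$. Let $\mu_i$ be the minimum of $F$ on their union. We show that, with high probability,
$$F(x^{(i)}+b)\le\mu_i+3\delta\quad\text{for some } b\in\mathcal B_i.\tag{9}$$
This is trivial if $\mu_i>1-\delta$. Otherwise let $k^*=\lceil\mu_i/\delta\rceil\le m-1$.

Call a test *active* if its level is at least the minimum of $F$ on its line. Call it *regular* if it falls under Theorem 1(a), or if it is active and $F(y^+)\le\ell+\eta$. The level is independent of the starting point and has density $1/\delta$. A test is therefore irregular with probability at most $(\xi+\sqrt\eta)/\delta$.

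In the rounds $k\le k^*-3$ all levels are below $\mu_i-\delta$, so all tests are regular. Hence all tests in the rounds $k\le k^*$ are regular, except with probability at most $3\,\#\mathcal B_i\,(\xi+\sqrt\eta)/\delta$. By (6) and (7), the sum of these probabilities over all phases is at most $3S(\xi+\sqrt\eta)\le p$.

Suppose that these tests are regular. Round $k^*$ contains an active test, namely the one on a line where $\mu_i$ is attained. The last active test of the phase thus has a level of at most $(k^*+1)\delta\le\mu_i+2\delta$. It ends at a point where $F\le\mu_i+2\delta+\eta$. Every later test changes $x_i$ by at most $\sqrt\eta$. Since $\eta+(S-1)\sqrt\eta\le\delta$, we obtain (9) with the offset of the last active test.

For $i<n$, the point $x^{(i)}+b$ in (9) lies on one of the lines of phase $i+1$. Hence $\mu_{i+1}\le\mu_i+3\delta$. One line of phase 1 passes within $(\varepsilon/2)^{1/\beta}$ of $x^*$, so $\mu_1\le F^*+\varepsilon/2$ by A3. As $\mathcal B_n=\{0\}$, we conclude that
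$$F(x(T))\le F^*+\tfrac\varepsilon2+3n\delta\le F^*+\varepsilon.\qquad∎$$

**Remark 2.** No deterministic dither can guarantee $x(T)\in X_\varepsilon$ for small $\varepsilon$. The point $x(T)$ depends continuously on $F$. If the depths of two separate wells are gradually interchanged, it has to cross the region between them.

Apart from such ties, randomness can be avoided by spreading each needle over its whole sweep. We make three changes. The level in round $k$ is $\ell=k\delta$. The offsets are $\mathcal B_i=G^{i-1}\times\{0\}\times G^{n-i}$, so the number of tests is still $S=\mathcal O(N_\varepsilon)$. Finally, (5) is replaced by the two pieces
$$\big(e,(2\nu-\ell)e\big)\quad\text{and}\quad\big(-e,(2\nu+\ell)e\big),$$
each of duration $s$, where
$$\eta=\frac{\varepsilon\delta}{2S},\qquad s=\Big\lceil\frac{6D^2}{\eta\delta}\Big\rceil,\qquad\nu=\frac\eta{6s}.$$
This dither has $\mathcal O(N_\varepsilon)$ pieces, with $T=\mathcal O(R^2N_\varepsilon^2\varepsilon^{-3})$ and $1/\nu=\mathcal O(R^2N_\varepsilon^2\varepsilon^{-5})$.

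**Theorem 3.** Suppose that A1–A3 hold, and apply this deterministic dither to
$$\dot x=\big(F(x)+d(t)\big)u_1+u_2,$$
where $d$ is any measurable noise with $|d|\le\nu$. Then, for every $i$, the coordinate $x_i(T)$ is within $\varepsilon$ of the smallest interval containing $\{x_i:x\in X_\varepsilon\}$. In particular,
$$|x(T)-x^*|\le\sqrt n\,(\operatorname{diam}X_\varepsilon+\varepsilon).$$

*Proof.* If $X_\varepsilon=\mathbb R^n$, there is nothing to prove. Otherwise $X_\varepsilon$ is a compact subset of the cube in A2, and $F^*+\varepsilon<1$.

Each half of a test is a sweep with $w=2\nu+\sigma d\in[\nu,3\nu]$. We have $\int w\,dt\le\eta$ and $\nu s^2\ge D^2/\delta$, so all parts of Lemma 1 are available. The bound (8) holds as before. At the start of each phase, every coordinate of the state is therefore within $3R$ of that of $x^*$. Hence one line of the phase contains a point with $F\le F^*+\varepsilon/2$.

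Consider phase $i$, and let $[a_-,a_+]$ be the interval in the statement. Put $k^*=\lceil(F^*+\varepsilon/2)/\delta\rceil$. Then $(k^*+1)\delta\le F^*+\varepsilon<1$. In all rounds $k\le k^*$ and on all lines, we thus have $g\ge\delta$ wherever $x_i\notin(a_-,a_+)$. By Lemma 1(i), each sweep in these rounds increases the distance from $x_i$ to $[a_-,a_+]$ by at most $\eta/\delta$.

In round $k^*$, the function $g$ has a zero on the line found above, within distance $D$ of the state. By Lemma 1(iii), the first sweep on this line ends with $x_i\ge a_-$. By the mirrored forms of (iii) and (i), the second ends with $a_--\eta/\delta\le x_i\le a_+$. At the end of the phase the distance is therefore at most $2S\eta/\delta=\varepsilon$. Later phases have no net effect on $x_i$. ∎

**Remark 3.** If the global minimizer is unique, then $\operatorname{diam}X_\varepsilon\to0$ as $\varepsilon\to0$. Moreover, when $X_\varepsilon$ is bounded, A2 holds at $x(T)$ with $3R$ in place of $R$. If the dither designed for $3R$ is repeated periodically, the conclusion of Theorem 3 thus holds at all times $kT$, $k\ge1$.

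### 3.3 Optimality of the dither signals

For an integrable dither, put $U_j(t)=\int_0^tu_j\,dt'$ and
$$\Lambda(u)=\int_0^T\frac{|u_1(t)|}{R+|U_1(t)|}\,dt.$$
Up to a logarithm, $\Lambda$ is bounded by the number of oscillations of $u_1$. Indeed, an interval on which one component of $u_1$ keeps its sign contributes at most $2\log(1+\max|U_1|/R)$ through that component.

**Theorem 4.** There are $\kappa_0,\varepsilon_0>0$, depending only on $n$ and $\beta$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $R\ge1$. Consider a deterministic or random dither, each realization of which satisfies one of these conditions:

(a) It is piecewise constant with at most $\kappa_0N_\varepsilon$ pieces, of arbitrary amplitudes and durations.

(b) It is integrable and $\Lambda(u)\le\kappa_0N_\varepsilon$.

(c) It is piecewise constant with at most $\kappa_0(R/\rho)^n/(\varepsilon\log\frac1\varepsilon)$ pieces, on each of which $u_1$ and $u_2$ are collinear and $\int|u_1|\,dt\le1$.

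Then there are $F\in\mathcal C^\infty$ and $x_0$ satisfying A1–A3 such that
$$X_\varepsilon\subset B(0,5\rho)\qquad\text{and}\qquad\mathbb P\big(|x(T)|\ge R/24\big)\ge\tfrac12.$$

We take $\varepsilon_0$ so small that $6\sqrt n\,\rho<1/24$ and $\rho\log(1/\varepsilon)\le1$. The event $|x(T)|\ge R/24$ then excludes both $x(T)\in X_\varepsilon$ and the conclusion of Theorem 3.

To define the objectives, fix a smooth nondecreasing function $\chi$ with $\chi=-2$ on $[0,2]$, $\chi=0$ on $[5,\infty)$, $\chi'\le1$ and $|\chi''|\le2$. Put
$$h(x)=\varepsilon\chi(|x|/\rho),\qquad F=c+h,\qquad c\in[\tfrac12,1],\qquad x_0\in B(0,R/2).\tag{10}$$
Then $|h|\le2\varepsilon$ and $|\nabla h|\le\varepsilon/\rho\le1$. Assumptions A1–A3 hold with $x^*=0$, and $X_\varepsilon\subset B(0,5\rho)$. For $\beta=2$ the gradient is Lipschitz with constant $2$.

On a piece of duration $\tau$, system (3) reads
$$\dot x=v+h(x)u_1,\qquad v=cu_1+u_2.\tag{11}$$
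Let $\psi$ be its transition map. We measure the deviation of $\psi$ from a translation by
$$q(x)=\min\Big\{1,\ |\log\det D\psi(x)|+\frac{|\psi(x)-x-\tau v|}{R}\Big\}.$$
The following lemma is proved in the Appendix.

**Lemma 2.** For every piece and every continuous map $c\mapsto\gamma(c)\in\mathbb R^n$,
$$Q:=\int_{1/2}^1\int_{B(\gamma(c),2R)}q(x)\,dx\,dc\le C\varepsilon R\rho^{n-1}.$$
If $u_1$ and $u_2$ are collinear and $\tau|u_1|\le1$, then $Q\le C\varepsilon\rho^n\log(1/\varepsilon)$.

*Proof of Theorem 4.* Choose $c$ and $x_0$ in (10) independently and uniformly. It suffices to show that $\mathbb P(|x(T)|<R/24)\le\frac12$ for each fixed realization of the dither. Averaging over the dither and applying Fubini's theorem then gives a pair $(c,x_0)$ with the required property.

Consider a piecewise constant dither with switching times $0=t_0<\dots<t_N=T$. Let $q_j$ belong to the $j$-th piece, and put $\gamma_j=cU_1(t_j)+U_2(t_j)$. For fixed $c$, define the decreasing sets
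$$A_j=\Big\{x_0\in B(0,R/2):\ \sum_{i=1}^jq_i\big(x(t_{i-1})\big)<1\Big\}.$$
On $A_j$, none of the first $j$ terms is truncated at $1$. Hence $|x(t_j)-\gamma_j|\le|x_0|+R\le2R$ there, and the diffeomorphism $x_0\mapsto x(t_j)$ has Jacobian determinant at least $\exp(-1)>\frac13$. For every measurable $\phi\ge0$, a change of variables gives
$$\int_{A_j}\phi\big(x(t_j)\big)\,dx_0\le3\int_{B(\gamma_j,2R)}\phi(x)\,dx.\tag{12}$$

We use (12) twice. With $j=N$ and the indicator function of $B(0,R/24)$, it gives
$$\mathbb P\big(x_0\in A_N,\ |x(T)|<R/24\big)\le3\cdot12^{-n}\le\tfrac14.$$
Next, every $x_0\in A_0\setminus A_N$ satisfies $\sum_j\mathbf 1_{A_{j-1}}(x_0)\,q_j(x(t_{j-1}))\ge1$. We integrate this inequality over $x_0$ and $c$ and apply (12) to each term. Together, the two estimates yield
$$\mathbb P\big(|x(T)|<R/24\big)\le\frac14+\frac C{R^n}\sum_{j=1}^NQ_j,\qquad Q_j=\int_{1/2}^1\int_{B(\gamma_{j-1},2R)}q_j\,dx\,dc.\tag{13}$$
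In cases (a) and (c), Lemma 2 bounds the last term by $C\kappa_0$.

For (b), first let the dither be piecewise constant. Subdivide its pieces until the state moves by at most $\rho$ on each. Then $q_j$ vanishes outside $B(0,6\rho)$. With $\Delta_j=\int_{t_{j-1}}^{t_j}|u_1|\,dt$, Liouville's formula gives
$$q_j\le(\varepsilon/\rho+2\varepsilon/R)\Delta_j\le3\varepsilon\Delta_j/\rho.$$
The inner integral in $Q_j$ vanishes unless $|cU_1(t_{j-1})+U_2(t_{j-1})|\le3R$. The set of such $c$ has measure at most $\min\{\frac12,6R/|U_1(t_{j-1})|\}$. Therefore
$$Q_j\le C\varepsilon R\rho^{n-1}\frac{\Delta_j}{R+|U_1(t_{j-1})|}.$$
Refining the subdivision in (13), we obtain
$$\mathbb P\big(|x(T)|<R/24\big)\le\tfrac14+C\Lambda(u)/N_\varepsilon.$$
Both $x(T)$ and $\Lambda$ depend continuously on $u\in L^1$, the former by Gronwall's inequality. By approximation and Fatou's lemma, the bound holds for all integrable dithers.

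In all three cases, choosing $\kappa_0$ with $C\kappa_0\le\frac14$ completes the proof. ∎

**Corollary 1.** Fix $p\in(0,\frac12)$ and let $\varepsilon\le\varepsilon_0$. Consider the dithers that achieve $\mathbb P(x(T)\in X_\varepsilon)\ge1-p$ under A1–A3.

(i) The least number of pieces is $\Theta(N_\varepsilon)$. This is $\Theta(R^{n-1}\varepsilon^{-n})$ for $\beta=1$ and $\Theta(R^{n-1}\varepsilon^{-(n+1)/2})$ for $\beta=2$. The same holds for deterministic dithers with the guarantee of Theorem 3.

(ii) Let $\beta=1$. Require that $u_1$ and $u_2$ are bounded by $1$, constant on unit sampling intervals, and collinear, which is automatic for $n=1$. Then the least duration is $R^n\varepsilon^{-n-1}$, up to a factor polylogarithmic in $R/\varepsilon$.

*Proof.* Part (i) combines Theorems 2, 3 and 4(a). The lower bound in (ii) is Theorem 4(c). For $n=1$, the upper bound is Theorem 2.

For general $n$ we modify the random levels, using exponential shifts in a way familiar from [15]. Put $L=\log(RN_\varepsilon/p)$ and $m=1/\delta=\lceil C_1L/\varepsilon\rceil$ with a large constant $C_1$. Then $S=\mathcal O(LN_\varepsilon)$. Keep the formula for $\eta$ in (7), and take an integer $s=\mathcal O(RL/(p\delta))$ such that $\xi\le p\delta/(3n)$. In round $k$, use the levels $\min\{1,\delta(k+E)\}$ with independent standard exponential variables $E$. A test at level $1$ is always active and regular.

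With probability at least $1-p/3$, all variables $E$ are at most $\log(3S/p)$. The probability that some inactive test is irregular is at most $S\sqrt\eta/\delta\le p/3$.

Given the past and given that a test is active, its untruncated level has density at most $1/\delta$, because the exponential law is memoryless. It is then irregular with probability at most $\xi/\delta$. Whether the later tests of the phase are active depends only on their own levels, since the lines are fixed. Summing over the possible last active tests shows that the last active test of a phase is irregular with probability at most $\xi/\delta\le p/(3n)$.

Outside these events, the proof of Theorem 2 gives (9) with $\delta(2+\log(3S/p))$ in place of $3\delta$. For large $C_1$ this is at most $\varepsilon/(2n)$. The duration is $\mathcal O(Ss)=\mathcal O(p^{-1}L^3R^n\varepsilon^{-n-1})$. ∎

**Remark 4.** A controller that can store the best point seen so far needs only $\mathcal O(\varepsilon N_\varepsilon)$ pieces. It scans the lines of phase 1 and then returns to that point. The additional factor $1/\varepsilon$ in Corollary 1 is thus caused by the structure of (3). A single piece contracts a large volume only when $|cu_1+u_2|$ is at most of order $\varepsilon|u_1|$, and the dither does not know $c$.

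**Remark 5.** The dither of Theorem 2 has $\Lambda=4S\log(1+s/R)$. By Theorem 4(b), it minimizes $\Lambda$ up to a logarithmic factor among all integrable dithers. These include sinusoids with decreasing amplitude as in [6] and the quasi-periodic signals of [8].

## 4 Example

We illustrate Theorem 1 with the quadratic objective that was also studied in [1]. Let $F(x)=F^*+\min\{x^2,\frac14\}$ and $\ell=F^*+\omega^2$, where $0<\omega<\frac12$. Consider one sweep from $r_0\in[-\frac12,-\omega)$ with $k:=\eta/(2\omega)<1$.

The solution stays in $[r_0,\omega)$, where $g(r)=r^2-\omega^2$. In the coordinate $\zeta=(r+\omega)/(\omega-r)$, the flow of $g$ is $\dot\zeta=-2\omega\zeta$. The needle decreases $1/(1+\zeta)$ by $k$. Composing the three pieces gives
$$\zeta^+=\frac{\zeta_0+k\big(\exp(2\omega s)+\zeta_0\big)}{1-k\big(1+\zeta_0\exp(-2\omega s)\big)}.$$

As long as $k\exp(2\omega s)$ is small, $\zeta^+$ is close to $\zeta_0$ and the first-order expansion in $\eta$ is accurate. Once $s$ is well above $\frac1{2\omega}\log\frac{2\omega}\eta$, the value $\zeta^+$ is large and positive. The state then ends close to $r=\omega$, inside the sublevel set, whatever $r_0$ was. The half-period required for the jump grows only logarithmically as the needle shrinks.

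## 5 Conclusions and outlook

We showed that the basic extremum seeking loop minimizes Lipschitz functions globally when it is driven by a suitable needle-shaped dither. It needs no filter, no stored measurement and no knowledge of the optimal value. The number of switchings of the proposed dithers is optimal up to a constant factor in every dimension. This answers the question of optimal dither design raised in [1] for one worst-case criterion.

The guarantees refer to the end of a period. During a sweep the state can travel a distance of order $s$, and the noise margin in Theorem 3 is only polynomially small. It would be useful to know the cost of bounded excursions and the optimal noise margin. The optimal time also remains open if the sampling and collinearity conditions of Corollary 1(ii) are dropped. For bounded dithers and Lipschitz objectives, Theorem 4(b) and Corollary 1 place it between $R^n\varepsilon^{-n}$ and $R^n\varepsilon^{-n-1}$, up to logarithms.

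## References

[1] S. Michalowsky and C. Ebenbauer. Gradient approximation and extremum seeking via needle variations. *American Control Conference*, 2016. Extended version on arXiv, 2016.

[2] S. Wildhagen, S. Michalowsky, J. Feiling, and C. Ebenbauer. Characterizing the learning dynamics in extremum seeking. arXiv:1809.04532, 2018.

[3] M. Krstić and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36:595–601, 2000.

[4] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson. Lie bracket approximation of extremum seeking systems. *Automatica*, 49:1538–1552, 2013.

[5] Y. Tan, D. Nešić, and I. Mareels. On the choice of dither in extremum seeking systems: a case study. *Automatica*, 44, 2008.

[6] Y. Tan, D. Nešić, I. Mareels, and A. Astolfi. On global extremum seeking in the presence of local extrema. *Automatica*, 45:245–251, 2009.

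[7] N. Mimmo, L. Marconi, and G. Notarstefano. Uniform non-convex optimisation via extremum seeking. arXiv:2206.02313, 2022.

[8] A. Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.

[9] D. Nešić, T. Nguyen, Y. Tan, and C. Manzie. A non-gradient approach to global extremum seeking: an adaptation of the Shubert algorithm. *Automatica*, 49, 2013.

[10] S. Z. Khong, D. Nešić, C. Manzie, and Y. Tan. Multidimensional global extremum seeking via the DIRECT optimisation algorithm. *Automatica*, 49, 2013.

[11] F. Esmaeil-Zadeh-Azar. *An Efficient Global Optimization Method Based on Multi-Unit Extremum Seeking*. PhD thesis, École Polytechnique de Montréal, 2010.

[12] J. L. Maryak and D. C. Chin. Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Transactions on Automatic Control*, 53, 2008.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

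[14] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *Symposium on Foundations of Computer Science*, 1977.

[15] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *Symposium on Parallelism in Algorithms and Architectures*, 2013.

## 6 Appendix

### 6.1 Proof of Lemma 2

If $u_1=0$, then $q=0$. Otherwise we rescale time so that $|u_1|=1$. Write $u_2=-c_0u_1+u_2^\perp$ with $u_2^\perp$ orthogonal to $u_1$, and put $a=|u_2^\perp|$. Then
$$|v|^2=(c-c_0)^2+a^2.$$
The function $q$ vanishes at $x$ unless the segment $x+[0,\tau]v$ meets $B(0,5\rho)$. Within any ball of radius $2R$, such points fill a volume of at most $CR\rho^{n-1}$.

The values of $c$ with $|v|\le4\varepsilon$ have measure at most $8\varepsilon$. As $q\le1$, they contribute at most $C\varepsilon R\rho^{n-1}$ to $Q$.

Now let $|v|>4\varepsilon$. By (11), the velocity in the direction of $v$ is at least $|v|/2$. A solution thus spends at most $20\rho/|v|$ time units in $B(0,5\rho)$, and
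$$|\psi(x)-x-\tau v|\le\frac{40\varepsilon\rho}{|v|}\le10\rho.\tag{14}$$

To estimate the determinant, decompose $u_1=\lambda v+z$ with $z$ orthogonal to $v$. Since $u_1^\top v=c-c_0$, we have $|\lambda|\le1/|v|$ and $|z|=a/|v|$. In particular, $|\lambda h|\le\frac12$. Along a solution of (11),
$$\lambda\frac{d}{dt}h=\lambda\nabla h^\top(v+hu_1)=(1+\lambda h)\nabla h^\top u_1-\nabla h^\top z.$$
Liouville's formula therefore gives
$$\log\det D\psi(x)=\int_0^\tau\nabla h^\top u_1\,dt=\log\frac{1+\lambda h(\psi(x))}{1+\lambda h(x)}+\int_0^\tau\frac{\nabla h^\top z}{1+\lambda h}\,dt.\tag{15}$$
The last integral is bounded in absolute value by
$$2\cdot\frac\varepsilon\rho\cdot\frac a{|v|}\cdot\frac{20\rho}{|v|}=\frac{40\varepsilon a}{|v|^2}.$$
The logarithm on the right of (15) is at most $8\varepsilon/|v|$ in absolute value. It vanishes unless $x$ or $\psi(x)$ lies in $B(0,5\rho)$. By (14), this confines $x$ to $B(0,5\rho)\cup B(-\tau v,15\rho)$, a set of volume at most $C\rho^n$.

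Combining these bounds with (14), we obtain
$$\int_{B(\gamma(c),2R)}q\,dx\le C\varepsilon\Big(R\rho^{n-1}\frac a{|v|^2}+\frac{\rho^n}{|v|}\Big).\tag{16}$$
The integral of $a/|v|^2$ over $c$ is at most $\pi$. The integral of $1/|v|$ over those $c\in[\frac12,1]$ with $|v|>4\varepsilon$ is at most $C\log(1/\varepsilon)$. Since $\rho\log(1/\varepsilon)\le1\le R$, the first statement follows.

Finally, suppose that $u_1$ and $u_2$ are collinear and $\tau\le1$. Then $a=0$, so the first term in (16) is absent. For $|v|\le4\varepsilon$, the segment $x+[0,\tau]v$ has length at most $4\rho$, so $q$ vanishes outside $B(0,9\rho)$. These values of $c$ now contribute at most $C\varepsilon\rho^n$, which proves the second statement. ∎
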